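\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{An Elementary Determination of the Spectral Region\\ of $4$-Cycle Stochastic Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Vagenende, Verbeken, Algaba and Guerry showed that the eigenvalues of the $4$-cycle stochastic matrices are exactly the points of $[-1,1]$ and the points $a+ib$ with $0\le a<1$, $a+|b|\le 1$ and $(b^2+a^2+a)^2+2a^2-b^2\ge 0$. We give a short, self-contained proof of their theorem. The quartic inequality is read off from one identity, obtained by eliminating the fourth eigenvalue between two coefficients of the characteristic polynomial. The same elimination produces the matrices that realize the curved boundary. The proof needs no trigonometry, convex optimization or majorization, and it identifies all $4$-cycle stochastic matrices with a nonreal eigenvalue on either boundary piece.
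\end{abstract}

\textbf{Keywords:} Stochastic matrices, directed cycles, eigenvalue region, elementary symmetric polynomials.

\textbf{AMS subject classifications:} 15A18, 15B51

\section{Introduction}

A nonnegative square matrix is called stochastic if each of its rows sums to one. These are the transition matrices of finite Markov chains, and their nonreal eigenvalues describe how a chain oscillates. The set of all eigenvalues of stochastic matrices of a given order was found by Dmitriev and Dynkin~\cite{DD} for small orders and by Karpelevich~\cite{Kar} in general. When some entries are required to vanish, the set can shrink and has to be determined anew.

This note concerns chains on four cyclically arranged states which, at each step, either stay or move to the next state. Ran and Teng~\cite[Conjecture~20]{RT} conjectured a description of the nonreal eigenvalues of these $4$-cycle stochastic matrices. Vagenende, Verbeken, Algaba and Guerry~\cite{VVAG} proved the conjecture and determined the whole spectral region. Verbeken and Ginis~\cite{VG} then treated cycles of every length.

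We give a simpler proof of the theorem of~\cite{VVAG}. If a stochastic matrix of order four has a nonreal eigenvalue $\lambda$, its eigenvalues are $1,\lambda,\overline\lambda$ and one more real number $r$. Working with $r$ turns the two main inequalities into short polynomial computations.

\section{Background and earlier proofs}

The proofs in~\cite{VVAG} and~\cite{VG} both use the angular method of~\cite{DD}. Each diagonal entry $\alpha_k$ is replaced by the angle $\operatorname{Arg}(\lambda-\alpha_k)$, and a convex sum of logarithms is optimized over angles with a fixed total. Jensen's inequality gives the minimum. The supremum is finite or infinite according to the position of $\lambda$. In the finite regime it is located by Karamata's inequality in~\cite{VVAG} and at the vertices of a simplex in~\cite{VG}, and it must then be converted back into a polynomial condition. In~\cite{VVAG}, a further six-step lemma establishes the quartic inequality in the infinite regime. Here the quartic inequality follows from identity~\eqref{eq:key}, with no division into regimes. Our argument is specific to order four and does not reprove the general theorem of~\cite{VG}.

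Several ingredients are taken from earlier work. The product form of the characteristic equation, the two boundary families, and the filling of the region along rays from $1$ are all used in~\cite{VVAG}; the family for the curved boundary goes back to~\cite{RT}. Traces of powers and coefficients of the characteristic polynomial are standard tools for nonnegative matrices, see~\cite{LL,TM}. The bound $a+|b|\le1$ for eigenvalues with $a\ge 0$ is a special case of the results of~\cite{DD}. We prove it directly, by adapting the well-known solution of a competition inequality usually attributed to V.~C\^{\i}rtoaje: if $x_1,\dots,x_4\ge0$ and $\sum x_k^2=1$, then $\prod(1-x_k)\ge\prod x_k$, because $(1-x_1)(1-x_2)\ge x_3x_4$ and $(1-x_3)(1-x_4)\ge x_1x_2$.

\section{The matrices and their spectral region}

\begin{definition}
A \emph{$4$-cycle stochastic matrix} is a matrix
\[
A=A(\alpha_1,\alpha_2,\alpha_3,\alpha_4)=
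\begin{pmatrix}
\alpha_1 & 1-\alpha_1 & 0 & 0\\
0 & \alpha_2 & 1-\alpha_2 & 0\\
0 & 0 & \alpha_3 & 1-\alpha_3\\
1-\alpha_4 & 0 & 0 & \alpha_4
\end{pmatrix}
\]
with all $\alpha_k\in[0,1)$. The \emph{spectral region} is the union of the spectra of these matrices. We write
\begin{align*}
G(a,b)&=(b^2+a^2+a)^2+2a^2-b^2,\\
\mathcal R&=\{a+ib:\ 0\le a<1,\ a+|b|\le1,\ G(a,b)\ge0\}.
\end{align*}
The nonreal points of $\mathcal R$ with $a+|b|=1$ form the \emph{right boundary} $C_R$, and those with $G(a,b)=0$ form the \emph{left boundary} $C_L$.
\end{definition}

\begin{theorem}[Main theorem, \cite{VVAG}]\label{thm:main}
The spectral region equals $\mathcal R\cup[-1,1]$.
\end{theorem}

The real points of $\mathcal R$ lie in $[-1,1]$, so real and nonreal eigenvalues can be treated separately. Put $t_k=1-\alpha_k\in(0,1]$. Expansion along the first column gives
\begin{equation}\label{eq:char}
\chi_A(x):=\det(xI-A)=(x-\alpha_1)(x-\alpha_2)(x-\alpha_3)(x-\alpha_4)-t_1t_2t_3t_4 .
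\end{equation}
If all $t_k$ have the same value $t\in(0,1]$, this is $(x-1+t)^4-t^4$, and the eigenvalues are
\begin{equation}\label{eq:uniform}
1,\qquad 1-2t,\qquad 1-t\pm it .
\end{equation}

\begin{theorem}[Real case]\label{thm:real}
A real number belongs to the spectral region if and only if it lies in $[-1,1]$.
\end{theorem}

\begin{proof}
No eigenvalue exceeds $\|A\|_\infty=1$ in modulus, and the real numbers in~\eqref{eq:uniform} cover $[-1,1]$.
\end{proof}

\begin{theorem}[Nonreal case]\label{thm:nonreal}
A nonreal number belongs to the spectral region if and only if it lies in $\mathcal R$. In addition:
\begin{enumerate}
\item A nonreal eigenvalue of a $4$-cycle stochastic matrix lies on $C_R$ if and only if all $\alpha_k$ are equal. It lies on $C_L$ if and only if at most one $\alpha_k$ is nonzero.
\item Each point of $C_R$ is an eigenvalue of some $A(\alpha,\alpha,\alpha,\alpha)$, and each point of $C_L$ is an eigenvalue of some $A(\alpha,0,0,0)$, with $\alpha\in[0,1)$.
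\end{enumerate}
\end{theorem}

\begin{remark}[Road map]
Section~\ref{sec:coeff} expresses $G$ through two coefficients of a quartic. Section~\ref{sec:necessary} shows that nonreal eigenvalues lie in $\mathcal R$ and proves item~1. Section~\ref{sec:boundary} proves item~2, and Section~\ref{sec:converse} realizes all nonreal points of $\mathcal R$.
\end{remark}

\section{Coefficients of the characteristic equation}\label{sec:coeff}

For $\lambda=a+ib$ we use throughout the notation
\[
s=\lambda+\overline\lambda=2a,\qquad p=\lambda\overline\lambda=a^2+b^2 .
\]
Since $G(a,b)=(p+a)^2+3a^2-p$, we have
\begin{equation}\label{eq:G}
G=G(a,b)=p^2+sp+s^2-p .
\end{equation}

\begin{lemma}[Elimination of the fourth root]\label{lem:elim}
Let $\lambda=a+ib$ and $r\in\mathbb R$, and write
\begin{equation}\label{eq:quartic}
(x-1)(x-r)(x-\lambda)(x-\overline\lambda)=x^4-e_1x^3+e_2x^2-e_3x+e_4 .
\end{equation}
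Then $e_3=p+r(s+p)$, $e_4=rp$, and
\begin{equation}\label{eq:elim}
G=(s+p)e_2-(1+s)e_3 .
\end{equation}
\end{lemma}

\begin{proof}
Multiplying $x^2-(1+r)x+r$ by $x^2-sx+p$ gives the stated $e_3$ and $e_4$, together with $e_2=(s+p)+r(1+s)$. On the right side of~\eqref{eq:elim} the terms containing $r$ cancel. What remains is $(s+p)^2-(1+s)p$, which equals $G$ by~\eqref{eq:G}.
\end{proof}

\section{The three necessary conditions}\label{sec:necessary}

In this section $\lambda=a+ib$ is a nonreal eigenvalue of a $4$-cycle stochastic matrix $A$. The numbers $1,\lambda,\overline\lambda$ are distinct roots of the real polynomial $\chi_A$, so $\chi_A$ has the form~\eqref{eq:quartic} with $r$ real. As~\eqref{eq:char} is symmetric in the parameters, we may assume that $\alpha_1\le\alpha_2\le\alpha_3\le\alpha_4$.

\begin{lemma}[The real part]\label{lem:a}
We have $\alpha_1+\alpha_2\le s\le\alpha_3+\alpha_4$. In particular, $0\le a<1$.
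\end{lemma}

\begin{proof}
By~\eqref{eq:char}, the numbers $(\lambda-\alpha_1)(\lambda-\alpha_2)$ and $(\lambda-\alpha_3)(\lambda-\alpha_4)$ have a positive product, so each is a positive multiple of the conjugate of the other. Their imaginary parts are $b(s-\alpha_1-\alpha_2)$ and $b(s-\alpha_3-\alpha_4)$. Since $b\ne0$, it follows that $(s-\alpha_1-\alpha_2)(s-\alpha_3-\alpha_4)\le0$.
\end{proof}

\begin{proposition}[The linear inequality]\label{prop:linear}
We have $a+|b|\le1$, with equality if and only if all $\alpha_k$ are equal.
\end{proposition}

\begin{proof}
Put $w=1-r$ and $\delta=b^2-(1-a)^2$. The eigenvalues of $I-A$ are $0,w,1-\lambda,1-\overline\lambda$, and the diagonal entries of $(I-A)^2$ are $t_1^2,\dots,t_4^2$. Taking the trace of $(I-A)^2$ gives $2\delta=w^2-\sum_k t_k^2$. Hence, as one sees by expanding,
\begin{align*}
(w-t_1)(w-t_2)&=t_3t_4+\delta+\tfrac12(w-t_1-t_2)^2+\tfrac12(t_3-t_4)^2,\\
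(w-t_3)(w-t_4)&=t_1t_2+\delta+\tfrac12(w-t_3-t_4)^2+\tfrac12(t_1-t_2)^2 .
\end{align*}
The two left sides have product $t_1t_2t_3t_4$, because $w-t_k=\alpha_k-r$ and $\chi_A(r)=0$.

Suppose that $a+|b|\ge1$. Since $a<1$, we have $\delta\ge0$. The right sides are then at least $t_3t_4>0$ and $t_1t_2>0$, respectively, so $\delta$ and all four squares must vanish. Thus $a+|b|=1$ and every $t_k$ equals $w/2$. Conversely, equal parameters give $a+|b|=1$ by~\eqref{eq:uniform}.
\end{proof}

\begin{proposition}[The quartic inequality]\label{prop:quartic}
We have $G(a,b)\ge0$, with equality if and only if at most one $\alpha_k$ is nonzero.
\end{proposition}

\begin{proof}
By~\eqref{eq:char}, the coefficients $e_2$ and $e_3$ are the second and third elementary symmetric polynomials in $\alpha_1,\dots,\alpha_4$. So $e_2\ge0$, and Lemma~\ref{lem:a} gives
\[
0\le e_3=\alpha_1(\alpha_2\alpha_3+\alpha_2\alpha_4+\alpha_3\alpha_4)+\alpha_2(\alpha_3\alpha_4)\le(\alpha_1+\alpha_2)e_2\le se_2 .
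\]
Add $e_2G$ to both sides of~\eqref{eq:elim}. Since $s+p+G=s(1+s)+p(p+s)$ by~\eqref{eq:G}, the result is
\begin{equation}\label{eq:key}
(1+e_2)\,G=(1+s)(se_2-e_3)+p(p+s)\,e_2 .
\end{equation}
As $s\ge0$ and $p>0$, both terms on the right are nonnegative, and so $G\ge0$. If $e_2>0$, the second term is positive. If $e_2=0$, then $e_3=0$ and both terms vanish. Finally, $e_2=0$ means that at most one $\alpha_k$ is nonzero.
\end{proof}

\section{Realization of the boundary}\label{sec:boundary}

The points of $C_R$ are $1-t\pm it$ with $t\in(0,1]$, and they all occur in~\eqref{eq:uniform}. For $C_L$ we apply Lemma~\ref{lem:elim} again, this time choosing $r$ ourselves.

\begin{proposition}[The left boundary]\label{prop:left}
Let $\lambda=a+ib$ with $a\ge0$, $b\ne0$ and $G(a,b)=0$. Then $\alpha=1-p^2/(s+p)$ lies in $[0,1)$, and $\lambda$ is an eigenvalue of $A(\alpha,0,0,0)$.
\end{proposition}

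\begin{proof}
We have $s\ge0$ and $p>0$, so $G=0$ and~\eqref{eq:G} give $0<p^2\le p\le s+p$. Hence $\alpha\in[0,1)$.

Take $r=-p/(s+p)$ in Lemma~\ref{lem:elim}. Then $e_3=0$ and $e_4=\alpha-1$, and~\eqref{eq:elim} gives $e_2=0$. Setting $x=1$ in~\eqref{eq:quartic} gives $e_1=\alpha$. Thus $\lambda$ is a root of $x^3(x-\alpha)-(1-\alpha)$, which by~\eqref{eq:char} is the characteristic polynomial of $A(\alpha,0,0,0)$.
\end{proof}

\begin{remark}[Endpoints]
The description in~\cite{VVAG} of the upper half of $C_L$ as a curve from $i$ to $0$ is not needed below, but is easily recovered. For $\alpha\in[0,1)$, the polynomial
\[
x^3(x-\alpha)-(1-\alpha)=(x-1)\bigl(x^3+(1-\alpha)(x^2+x+1)\bigr)
\]
does not vanish at $0$. By Descartes' rule of signs it has exactly one positive and one negative root, counted with multiplicity. It therefore has exactly one root in the open upper half-plane. This root depends continuously on $\alpha$, and it traces the upper half of $C_L$ by Section~\ref{sec:necessary} and Proposition~\ref{prop:left}. It equals $i$ at $\alpha=0$. It tends to $0$ as $\alpha\uparrow1$, because the cubic factor tends to $x^3$.
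\end{remark}

\section{Realization of every nonreal point of $\mathcal R$}\label{sec:converse}

The last step is the ray argument of~\cite{VVAG}, applied to interior and boundary points at once.

\begin{proposition}\label{prop:fill}
Every nonreal $\lambda=a+ib\in\mathcal R$ is an eigenvalue of a $4$-cycle stochastic matrix.
\end{proposition}

\begin{proof}
Put $y=b/(1-a)$. Then $0<|y|\le1$, and $\lambda=a+(1-a)iy$ lies on the segment from $1$ to $iy$. Since
\[
G(0,y)=y^4-y^2\le0\le G(a,b),
\]
the intermediate value theorem gives a zero $\mu$ of $G$ on the closed segment from $\lambda$ to $iy$. The point $\mu$ is nonreal and has nonnegative real part, so by Proposition~\ref{prop:left} it is an eigenvalue of $A(\alpha,0,0,0)$ for some $\alpha\in[0,1)$. Moreover, $\lambda=1-\ell+\ell\mu$ for some $\ell\in(0,1]$. Hence $\lambda$ is an eigenvalue of
\[
(1-\ell)I+\ell A(\alpha,0,0,0)=A\bigl(1-\ell(1-\alpha),\,1-\ell,\,1-\ell,\,1-\ell\bigr),
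\]
whose four parameters lie in $[0,1)$.
\end{proof}

\section{Conclusions and a further question}

Lemma~\ref{lem:a} and Propositions~\ref{prop:linear} and~\ref{prop:quartic} place every nonreal eigenvalue in $\mathcal R$ and settle the cases of equality. Formula~\eqref{eq:uniform} and Propositions~\ref{prop:left} and~\ref{prop:fill} supply the realizing matrices. This proves Theorem~\ref{thm:nonreal} and, with Theorem~\ref{thm:real}, also Theorem~\ref{thm:main}.

The proof relies on there being just one eigenvalue besides $1$, $\lambda$ and $\overline\lambda$. For a cycle of length $n$ there are $n-3$ of them, although the nonconstant coefficients of the characteristic polynomial are still, up to sign, elementary symmetric polynomials in the diagonal entries. We leave open whether the algebraic boundary arcs found in~\cite{VG} for $n\ge5$ can be obtained from identities like~\eqref{eq:key}.

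\section{Declaration on the use of generative AI}

The proof and the text of this note were produced by an AI language model.

\begin{thebibliography}{9}

\bibitem{DD}
N.~Dmitriev and E.~Dynkin.
On characteristic roots of stochastic matrices.
\emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 10:167--184, 1946.

\bibitem{Kar}
F.~I. Karpelevich.
On the characteristic roots of matrices with nonnegative elements.
\emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 15:361--383, 1951.

\bibitem{LL}
R.~Loewy and D.~London.
A note on an inverse problem for nonnegative matrices.
\emph{Linear Multilinear Algebra}, 6:83--90, 1978.

\bibitem{RT}
A.~C.~M. Ran and Z.~E. Teng.
The nonnegative inverse eigenvalue problem with prescribed zero patterns in dimension three.
\emph{Electron. J. Linear Algebra}, 40, 2024.

\bibitem{TM}
J.~Torre-Mayo, M.~R. Abril-Raymundo, E.~Alarcia-Est\'evez, C.~Mariju\'an, and M.~Pisonero.
The nonnegative inverse eigenvalue problem from the coefficients of the characteristic polynomial. EBL digraphs.
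\emph{Linear Algebra Appl.}, 426:729--773, 2007.

\bibitem{VVAG}
B.~Vagenende, B.~Verbeken, A.~Algaba, and M.-A. Guerry.
On the spectral region of $4$-cycle stochastic matrices.
arXiv:2605.06743, 2026.

\bibitem{VG}
B.~Verbeken and V.~Ginis.
On the spectral region of $n$-cycle stochastic matrices.
arXiv:2606.10143, 2026.

\end{thebibliography}

\end{document}
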